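\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\hphi}{\hat\varphi}

\title{A Short Proof of the Transfer Principles\\ for Metric Space-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
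Kratsios, Liu, Lassas, de Hoop and Dokmani\'c showed that any Euclidean universal approximator, placed between a feature map and the projection onto a simplex, approximates continuous maps between Polish metric spaces by finitely supported probability measures. We derive their theorem from compactness and one inequality: the projection onto the simplex gives no weight to a coordinate that is more than $1$ below the largest. The proof uses no extension theorem, partition of unity or Wasserstein geometry. It shows that \emph{every atom} of the output is close to the target value, and it bounds the size of the model on every compact set. The same lemma proves their theorems for barycentric and for combinatorial targets, under fewer hypotheses.
\end{abstract}

\noindent\textbf{Keywords}: Universal Approximation, Metric Spaces, Simplex Projection, Attention.

\section{Introduction}

The classical universal approximation theorems \cite{Cybenko,HSW} approximate continuous maps between Euclidean spaces by linear combinations of neurons. A general metric space $\Y$ has no linear combinations. Kratsios, Liu, Lassas, de Hoop and Dokmani\'c \cite{KLLHD} therefore let the model output a probability measure on $\Y$. An input $x$ is encoded as a vector $\hphi(x)\in\R^d$, a Euclidean approximator $\hat f$ turns this vector into $N$ scores, and the projection $P$ onto the simplex turns the scores into weights on $N$ points of $\Y$. Their main theorem \cite[Theorem 3.3]{KLLHD} says that such models are universal for the $1$-Wasserstein distance. We prove it in the following stronger form.

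\begin{result}[Theorem~\ref{thm:polish}, informal statement]\label{res:one}
Let $f$ be a continuous map from a compact subset $K$ of a Polish metric space to a Polish metric space $\Y$, and let $\eps>0$. There is a model $\hat T(x)=\sum_{i=1}^N[P\hat f(\hphi(x))]_i\,\delta_{y_i}$, of explicit size, such that for every $x\in K$ all atoms of $\hat T(x)$ lie within $\eps$ of $f(x)$.
\end{result}

The proof in \cite{KLLHD} changes the metric on $K$ to reduce to Lipschitz maps, and constructs barycenters on $\mathcal P_1(\Y)$ from a geodesic bicombing. It then extends the lifted map to the feature space, using random projections and a Lipschitz-free space, and finally adapts the approximation theorem of \cite{AKP}.

Our proof takes a finite net in $\hphi(K)$ and asks $\hat f$ to approximate the rescaled negative distances to the net points, with error at most $1$. The projection $P$ then gives weight \emph{exactly zero} to every distant net point. Whatever the remaining weights are, they sit on values close to $f(x)$. Since this argument controls the support of the output, it also handles the $\Y$-valued models of \cite[Theorems 3.7 and 3.11]{KLLHD}.

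\begin{result}[Theorem~\ref{thm:structured}, informal statement]\label{res:two}
Suppose that the source is a metric measure space divided into almost disjoint parts with feature maps, and that $\Y$ is a QAS space covered by finitely many convex barycentric parts. Then the structured model of \cite{KLLHD} outputs a single point close to $f(x)$, for all $x$ in a set of measure as close to $1$ as desired. No doubling, boundary regularity or geometric stability assumption is needed.
\end{result}

We also recover the accompanying parameter bounds of \cite[Table 3]{KLLHD}, with one correction. The quantization error must be divided by a constant depending on the mixing function. This constant is $1$ for barycentric mixing, and Example~\ref{ex:kappa} shows that it cannot be omitted in general.

\paragraph{Earlier Work}
We know of no other proof of the theorems of \cite{KLLHD}. The shortest arguments we know for related statements follow Schauder's partition-of-unity method; see \cite{Zappala} for topological vector spaces and \cite{Wang} for measure-valued maps. In that method one constructs normalized weights, extends them, approximates them accurately, and propagates the error through the decoder. Here the weights are never prescribed or estimated, so the normalization, the extension and the error propagation all disappear. Quasi-Polish spaces are treated with a different architecture in \cite{Galimberti}.

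Our ingredients have precedents. Attention with Dirac masses as values appears in \cite{KZLD}. Selecting the nearest grid point by large scores is how \cite{LHSL} proves universality of softmax attention on Euclidean domains. The inequality for $P$ follows from the classical threshold formula for this projection \cite{HWC}, which is called \emph{sparsemax} in \cite{MA}. It is a form of the margin property of \cite{BMN}, used for exact memory retrieval in \cite{SNMM}; see also the compact-kernel view of sparse attention in \cite{SGMTM}. The classifier in Result~\ref{res:two} adapts the folklore encoding of a decision list \cite{Rivest} as a linear threshold function. Our contribution is to observe that the margin absorbs the whole error of the Euclidean approximator, and that this is enough for all three theorems.

\paragraph{Outline}
Section~\ref{s:def} fixes the terminology, Section~\ref{s:main} states the theorems, and Section~\ref{s:app} gives two consequences. The proofs are in Section~\ref{s:proofs}. The whole proof of the main theorem consists of Sections~\ref{s:lemma} and~\ref{s:proofpolish}.

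\section{Definitions and Background}\label{s:def}

\subsection{Metric Spaces}
A \emph{modulus} is a subadditive increasing homeomorphism of $[0,\infty)$. Compositions of moduli are moduli, and the H\"older-like moduli of \cite{KLLHD} are moduli in this sense.\footnote{They are continuous, strictly increasing and subadditive by definition. They are unbounded because $\omega(1)\le h_\omega(s)\omega(1/s)$ and $h_\omega(s)\to0$ as $s\to0$.} A map $f$ \emph{has modulus} $\omega$ if $d(f(x),f(x'))\le\omega(d(x,x'))$ for all $x,x'$. A \emph{$\rho$-net} of a compact set $A$ is a subset of $A$ within distance at most $\rho$ of every point of $A$, and $\Cov(A,\rho)$ is the least size of a $\rho$-net.

We write $(\mathcal P_1(\Y),W_1)$ for the $1$-Wasserstein space over $\Y$, and $\Delta_N=\{w\in[0,1]^N:\sum_iw_i=1\}$. The only coupling with a Dirac mass is the product coupling, so for $w\in\Delta_N$,
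\begin{equation}\label{eq:W1}
W_1\Big(\sum_iw_i\delta_{y_i},\delta_y\Big)=\sum_iw_i\,d_\Y(y_i,y)\le\max_{i:\,w_i>0}d_\Y(y_i,y).
\end{equation}
The Euclidean norm is $|\cdot|$, and $P:\R^N\to\Delta_N$ is the Euclidean nearest-point projection, for any $N$.

\subsection{Approximation in Linear Spaces}

\begin{definition}[Universal Approximator]
A \emph{universal approximator} consists of families $\F_{d,N,c}$ of Borel maps $\R^d\to\R^N$, nested in $c\in\mathbb N_+$, and a rate $r(\omega,A,d,N,c)$ that decreases to $0$ as $c\to\infty$, with the following property. If $g:\R^d\to\R^N$ has modulus $\omega$ and $A\subseteq\R^d$ is non-empty and compact, then some $\hat f\in\F_{d,N,c}$ satisfies $\sup_A|\hat f-g|\le r(\omega,A,d,N,c)$. We put
\[
r^\dagger(\omega,A,d,N,s)=\min\{c:\ r(\omega,A,d,N,c)\le s\}.
\]
\end{definition}

A \emph{feature map} is a continuous injection $\varphi:\X\to F$ into a Banach space with the bounded approximation property. Thus, for each compact $K\subseteq\X$, there are finite-rank operators $T_1,T_2,\dots$ on $F$, with norms at most some $C_T>0$, that converge to the identity uniformly on $\varphi(K)$. Fix such operators and set
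\[
R(\rho)=\min\Big\{d:\ \max_{x\in K}\|T_d\varphi(x)-\varphi(x)\|_F\le\rho\Big\}.
\]
As in \cite{KLLHD}, we write $d$ for both the index and the rank of $T_d$; this is only notation. A basis of $T_d(F)$ gives a linear isomorphism $\iota:\R^d\to T_d(F)$. Define
\begin{equation}\label{eq:hphi}
\hphi=\iota^{-1}\circ T_d\circ\varphi,\qquad \|v\|=\|\iota v\|_F,\qquad b=\Big\lceil\max_{|v|=1}\|v\|\Big\rceil .
\end{equation}
Nets in $\hphi(K)$ refer to the norm $\|\cdot\|$ unless we say otherwise. If $d=R(\rho)$, the triangle inequality gives
\begin{equation}\label{eq:encode}
\|\varphi(x)-\varphi(x')\|_F\le\|\hphi(x)-\hphi(x')\|+2\rho\qquad(x,x'\in K).
\end{equation}

\subsection{Quantizable and Approximately Simplicial (QAS) Spaces}
These notions, from \cite{AKP,KLLHD}, are needed only for Result~\ref{res:two}. A \emph{QAS space} is a metric space $\Y$ with two structures.

The first is a \emph{mixing function} $\eta$. It assigns a point of $\Y$ to each $w\in\Delta_N$ and $\mathbf y\in\Y^N$, and for some constants $C_\eta,p\ge1$ it satisfies
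\begin{equation}\label{eq:mix}
d_\Y(\eta(w,\mathbf y),y_i)\le C_\eta\Big(\sum_jw_j\,d_\Y(y_i,y_j)^p\Big)^{1/p}\qquad(i\le N).
\end{equation}
We take $\eta$ to be Borel in $w$. Measurability of $\eta$ and of the members of $\F$ is implicit in \cite{KLLHD}. A set is \emph{$\eta$-convex} if it contains all mixtures of its points. Fix a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
d_\Y(\eta(w,\mathbf y),y)\le\kappa\max_{i:\,w_i>0}d_\Y(y_i,y)\qquad\text{for all }w,\ \mathbf y\text{ and }y\in\Y.
\end{equation}
The value $\kappa=1+2C_\eta$ always works: apply \eqref{eq:mix} at an index with $w_i>0$ and use the triangle inequality. A \emph{barycenter map} is a $1$-Lipschitz map $\beta:\mathcal P_1(\Y)\to\Y$ with $\beta(\delta_y)=y$. For the barycentric mixing function $\eta(w,\mathbf y)=\beta(\sum_iw_i\delta_{y_i})$, \eqref{eq:W1} shows that $\kappa=1$ works.

The second is a \emph{quantization}. This is a sequence of maps $Q_q:\R^{D_q}\to\Y$ with increasing images such that, for every compact $B\subseteq\Y$ and $\eps>0$,
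\[
\mathscr Q_B(\eps)=\min\{D_q:\ \text{every }y\in B\text{ is at distance}<\eps\text{ from the image of }Q_q\}
\]
is finite. For $s\in\R^N$ and $Z\in\R^{N\times D_q}$, put $\hat\eta(s,Z)=\eta\big(Ps,(Q_q(Z_i))_{i\le N}\big)$.

\section{Main Results}\label{s:main}

Throughout, $\F$ is a universal approximator.

\subsection{General Case: Randomized Approximation}

\begin{theorem}[Transfer Principle: Polish Spaces]\label{thm:polish}
Let $\X$ and $\Y$ be Polish metric spaces, $\varphi:\X\to F$ a feature map, and $S\subseteq\Y$ a countable dense set. Let $K\subseteq\X$ be non-empty and compact, $f:K\to\Y$ continuous, and $\eps>0$. There is $\rho>0$ such that
\begin{equation}\label{eq:rho}
x,x'\in K,\quad\|\varphi(x)-\varphi(x')\|_F\le6\rho\quad\Longrightarrow\quad d_\Y(f(x),f(x'))\le\eps/2 .
\end{equation}
For any such $\rho$, put
\[
d=R(\rho),\qquad N=\Cov(\hphi(K),\rho),\qquad c=r^\dagger\big(t\mapsto b\sqrt N\,t/\rho,\ \hphi(K),d,N,1\big).
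\]
Then there are $\hat f\in\F_{d,N,c}$ and $y_1,\dots,y_N\in S$ such that the Borel map
\begin{equation}\label{eq:model}
\hat T:\X\to\mathcal P_1(\Y),\qquad\hat T(x)=\sum_{i=1}^N\big[P\hat f(\hphi(x))\big]_i\,\delta_{y_i},
\end{equation}
satisfies
\begin{equation}\label{eq:conclusion}
\sup_{x\in K}W_1\big(\hat T(x),\delta_{f(x)}\big)\ \le\ \sup_{x\in K}\ \max_{y\in\operatorname{supp}\hat T(x)}d_\Y(y,f(x))\ <\ \eps .
\end{equation}
\end{theorem}

This contains \cite[Theorem 3.3]{KLLHD}. The model there allows a mixture of $Q$ points of $S$ in place of each $\delta_{y_i}$, and \eqref{eq:model} is the case $Q=1$. The quantitative clause there concerns a Hausdorff-dense family of compact sets containing the finite sets. Here it holds for all compact sets. For instance, if $f\circ\varphi^{-1}$ has modulus $\Omega$ on $\varphi(K)$, one can take $\rho=\Omega^{-1}(\eps/2)/6$.

\subsection{Quantitative Approximation: Barycentric and Combinatorial Targets}

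\begin{setting}[Structured Setting]\label{set:structured}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\mu$ is a Borel probability measure on a metric space $\X$, supported on a compact set $K$. The closed sets $(\X_n)_{n\le J}$, where $J\le\infty$, cover $\X$ up to a null set. Each overlap $\partial\X_n=\X_n\cap\bigcup_{k\ne n}\X_k$ is null. We put $K_n=K\cap\X_n$ and ignore the parts with $K_n=\emptyset$.
\item Each $\varphi_n:\X_n\to F_n$ is a feature map whose inverse has modulus $\omega_n$ on $\varphi_n(K_n)$.
\item $\Y$ is a QAS space covered by $\eta$-convex sets $\Y_1,\dots,\Y_M$, with barycenter maps $\beta_1,\dots,\beta_M$.
\item $f:K\to\Y$ has modulus $\omega$. We put $\Omega_n=\omega\circ\omega_n$.
\end{enumerate}
\end{setting}

These assumptions are among those of \cite[Theorem 3.11]{KLLHD} and, with $M=1$, among those of \cite[Theorem 3.7]{KLLHD}. We write $R_n,\hphi_n,b_n$ for the objects of Section~\ref{s:def} attached to $\varphi_n$ and $K_n$. Given errors $\eps_A,\eps_E,\eps_Q>0$ and a finite $N^\star\le J$, we use the structured model of \cite[Table 2]{KLLHD}:
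\begin{equation}\label{eq:structured}
\hat T(x)=\sum_{n\le N^\star}\sum_{m\le M}C^\X_n(x)\,C^\Y_m(x)\,\delta_{f^{(n,m)}(x)},
\qquad f^{(n,m)}(x)=\hat\eta\big(\hat f^{(m)}_n(\hphi_n(x)),Z^{(m)}_n\big),
\end{equation}
where
\begin{gather*}
C^\X_n(x)=\frac{d_\X(x,\X_n^c)}{\sum_{k\le N^\star}d_\X(x,\X_k^c)},\qquad
C^\Y_m(x)=\frac{\mathbf 1\{\hat C_m(x)\le\eps_A/4\}}{\sum_{k\le M}\mathbf 1\{\hat C_k(x)\le\eps_A/4\}},\\
\hat C_m(x)=\sum_{n\le N^\star}C_n^\X(x)\sum_{i}\big[Pg_n(\hphi_n(x))\big]_i\,\big|z_i^{(m,n)}\big|.
\end{gather*}
Terms with a zero coefficient are omitted. In \cite{KLLHD} the maps $g_n$ and $\hphi_n$ may also depend on $m$; we will not need this. We evaluate the model only at points that lie in exactly one part $\X_n$, with $n\le N^\star$. There $C^\X_k=\mathbf 1\{k=n\}$ whenever the quotient is defined, and we use the same value when it reads $0/0$ or $\infty/\infty$.

\begin{table}[ht]
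\centering
\caption{The size of the model on $\X_n$, where $a=(\eps_A+\eps_E)/(9\kappa)$ and $\rho_n=\Omega_n^{-1}(a)$.}\label{tab}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Parameter}&\textbf{Value}\\
\midrule
Encoding dimension&$d_n=R_n(\rho_n)$\\
Number of net points&$N_n=\Cov(\hphi_n(K_n),\rho_n)$\\
Quantization dimension&$D^{(n)}=\mathscr Q_{f(K_n)}(\eps_Q/\kappa)$\\
Complexity for $k$ outputs&$c_n(k)=r^\dagger\big(b_n\sqrt k\,\Omega_n/a,\ \hphi_n(K_n),d_n,k,1\big)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Transfer Principle: Structured Spaces]\label{thm:structured}
Assume Setting~\ref{set:structured}. Let $\eps_A,\eps_E,\eps_Q,\gamma>0$, and let $N^\star\le J$ be finite. With the values in Table~\ref{tab}, there are
\[
g_n\in\F_{d_n,N_n,c_n(N_n)},\qquad\hat f_n^{(m)}\in\F_{d_n,k,c_n(k)},\qquad Z_n^{(m)}\in\R^{k\times D^{(n)}}\qquad(k=N_n^{(m)}\le N_n),
\]
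real numbers $z_i^{(m,n)}$, and a Borel set $G\subseteq K$ on which the model \eqref{eq:structured} is defined and Borel, such that:
\begin{enumerate}[label=(\roman*)]
\item $\mu(G)\ge\mu\big(\bigcup_{n\le N^\star}\X_n\big)-\gamma$;
\item each $x\in G$ has an index $m(x)$ with $C^\Y_{m(x)}(x)=1$, and $\hat T(x)$ is a Dirac mass in $\Y_{m(x)}$;
\item $\displaystyle\sup_{x\in G}W_1\big(\hat T(x),\delta_{f(x)}\big)=\sup_{x\in G}d_\Y\big(\beta_{m(x)}(\hat T(x)),f(x)\big)<\eps_A+\eps_E+\eps_Q$.
\end{enumerate}
If $M=1$, one can take $G=\bigcup_{n\le N^\star}(K_n\setminus\partial\X_n)$. This set is $K$ when also $J=1$.
\end{theorem}

As in \cite{KLLHD}, $\hat T$ is extended to $\X$ by a constant. Section~\ref{s:compare} translates the theorem into the form used there.

\section{Applications}\label{s:app}

In \cite[Corollary 2.10]{KLLHD}, independent samples of $\hat T$ at finitely many inputs are shown to be accurate with high probability. The support bound \eqref{eq:conclusion} immediately removes the chance of failure.

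\begin{corollary}[Sampling]
In Theorem~\ref{thm:polish}, let $x_1,x_2,\ldots\in K$ and let $Y_j$ have law $\hat T(x_j)$, with any joint distribution. Then $\sup_jd_\Y(Y_j,f(x_j))<\eps$ almost surely.
\end{corollary}

With the max-affine scores used for softmax in \cite{LHSL}, the Euclidean approximator can be dropped altogether.

\begin{corollary}[One Sparse Attention Layer Suffices]\label{cor:affine}
Under the hypotheses of Theorem~\ref{thm:polish}, the estimate \eqref{eq:conclusion} holds for a model \eqref{eq:model} in which $\hat f$ is affine, possibly with a larger $N$.
\end{corollary}

\section{Proof of Main Results}\label{s:proofs}

\subsection{The Selection Lemma}\label{s:lemma}

\begin{lemma}[Only Nearby Points Receive Weight]\label{lem}
Let $\|\cdot\|$ and $b$ be as in \eqref{eq:hphi}. Let $\sigma$ be a modulus, $A\subseteq\R^d$ a compact set, and $v_1,\dots,v_N\in A$. Put $c=r^\dagger(b\sqrt N\sigma,A,d,N,1)$. There is $\hat f\in\F_{d,N,c}$ such that, for all $v\in A$ and $i\le N$,
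\[
[P\hat f(v)]_i>0\quad\Longrightarrow\quad\sigma(\|v-v_i\|)\le\min_j\sigma(\|v-v_j\|)+3 .
\]
\end{lemma}

\begin{proof}
Let $s\in\R^N$ and $w=Ps$, and suppose that $w_i>0$. Moving a little mass from coordinate $i$ to coordinate $j$ keeps $w$ in $\Delta_N$, so it cannot decrease $|w-s|^2$. Differentiating gives $(w_j-s_j)-(w_i-s_i)\ge0$. Since $w_j-w_i\le1$,
\begin{equation}\label{eq:margin}
[Ps]_i>0\quad\Longrightarrow\quad s_j-s_i\le1\ \text{ for all }j.
\end{equation}
Define $h:\R^d\to\R^N$ by $h_i(v)=-\sigma(\|v-v_i\|)$. By subadditivity each $h_i$ has modulus $b\sigma$ for the Euclidean norm, so $h$ has modulus $b\sqrt N\sigma$. Choose $\hat f\in\F_{d,N,c}$ with $|\hat f-h|\le1$ on $A$. If $v\in A$ and $[P\hat f(v)]_i>0$, then \eqref{eq:margin} gives $h_j(v)-h_i(v)\le3$ for all $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:polish}}\label{s:proofpolish}

\begin{proof}
A continuous injection of a compact metric space is a homeomorphism onto its image. Hence $f\circ\varphi^{-1}$ is uniformly continuous on $\varphi(K)$, which gives \eqref{eq:rho}.

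Choose $x_1,\dots,x_N\in K$ whose images $v_i=\hphi(x_i)$ form a $\rho$-net of $\hphi(K)$. Choose $y_i\in S$ with $e=\max_id_\Y(y_i,f(x_i))<\eps/2$. Let $\hat f$ be given by Lemma~\ref{lem} with $A=\hphi(K)$ and $\sigma(t)=t/\rho$. The map \eqref{eq:model} is Borel because $w\mapsto\sum_iw_i\delta_{y_i}$ is continuous.

Let $x\in K$, and suppose that the index $i$ has positive weight in \eqref{eq:model}. The lemma gives $\|\hphi(x)-v_i\|\le4\rho$, so $\|\varphi(x)-\varphi(x_i)\|_F\le6\rho$ by \eqref{eq:encode}. By \eqref{eq:rho},
\[
d_\Y(y_i,f(x))\le e+\eps/2<\eps .
\]
Together with \eqref{eq:W1}, this proves \eqref{eq:conclusion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structured}}

\begin{proof}
In Steps 1 and 2 we fix $n\le N^\star$ and drop it from the notation, except in $K_n$ and $\X_n$.

\paragraph{Step 1 -- Approximation on One Part.}
Put $\varrho(x,x')=\Omega(\|\hphi(x)-\hphi(x')\|)$. By \eqref{eq:encode}, subadditivity and $\Omega(\rho)=a$,
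\begin{equation}\label{eq:varrho}
d_\Y(f(x),f(x'))\le\Omega(\|\varphi(x)-\varphi(x')\|_F)\le\varrho(x,x')+2a\qquad(x,x'\in K_n).
\end{equation}
Choose $x_1,\dots,x_N\in K_n$ whose images form a $\rho$-net of $\hphi(K_n)$. Then $\min_i\varrho(x,x_i)\le a$ on $K_n$. Take $q$ attaining the minimum that defines $D^{(n)}$, and choose points $y_i=Q_q(Z_i)$ with
\[
e=\max_id_\Y(y_i,f(x_i))<\eps_Q/\kappa .
\]
Give each index $i$ a label $\ell(i)\le M$ such that $y_i\in\Y_{\ell(i)}$.

We use Lemma~\ref{lem} with $A=\hphi(K_n)$ and $\sigma=\Omega/a$. Applied to the whole net, it gives $g$. Applied to the net points with label $m$, it gives $\hat f^{(m)}$, and we let $Z^{(m)}$ have the corresponding rows $Z_i$. If no index has label $m$, take $\hat f^{(m)}=g$ and all the rows; this term will never be used. For $x\in K_n$, set
\[
w(x)=Pg(\hphi(x)),\qquad m(x)=\min\{\ell(i):\ w_i(x)>0\}.
\]
By the lemma for $g$, some $x_j$ with label $m(x)$ has $\varrho(x,x_j)\le4a$. By the lemma for $\hat f^{(m(x))}$, every index $i$ with positive weight in $f^{(n,m(x))}(x)$ therefore has $\varrho(x,x_i)\le7a$. For such $i$, \eqref{eq:varrho} gives $d_\Y(y_i,f(x))\le9a+e$. By $\eta$-convexity and \eqref{eq:kappa},
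\begin{equation}\label{eq:expert}
f^{(n,m(x))}(x)\in\Y_{m(x)},\qquad d_\Y\big(f^{(n,m(x))}(x),f(x)\big)\le\kappa(9a+e)<\eps_A+\eps_E+\eps_Q .
\end{equation}

\paragraph{Step 2 -- Reading Off the Label.}
For an integer $L\ge2$, put
\[
z_i^{(m)}=\frac{\eps_A}4\cdot
\begin{cases}
L&\text{if }\ell(i)<m,\\
0&\text{if }\ell(i)=m,\\
1+1/L&\text{if }\ell(i)>m.
\end{cases}
\]
Let $G_n(L)$ be the Borel set of $x\in K_n\setminus\partial\X_n$ at which every non-zero $w_i(x)$ exceeds $1/L$. For $x\in G_n(L)$ we have $\hat C_m(x)=\sum_iw_i(x)z_i^{(m)}$. The labels below $m(x)$ carry no weight, and the label $m(x)$ carries more than $1/L$. Hence
\[
\frac4{\eps_A}\,\hat C_m(x)\quad
\begin{cases}
=1+1/L>1&\text{if }m<m(x),\\
\le(1+1/L)(1-1/L)<1&\text{if }m=m(x),\\
>L\cdot(1/L)=1&\text{if }m>m(x).
\end{cases}
\]
Thus $C^\Y_m(x)=\mathbf 1\{m=m(x)\}$, and $\hat T(x)=\delta_{f^{(n,m(x))}(x)}$ on $G_n(L)$. This is a Borel function of $x$.

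\paragraph{Step 3 -- Choosing the Good Set.}
As $L\to\infty$, the sets $G_n(L)$ increase to $K_n\setminus\partial\X_n$, which has full measure in $\X_n$. So $G=\bigcup_{n\le N^\star}G_n(L)$ satisfies (i) for large $L$. Claims (ii) and (iii) follow from Step 2 and \eqref{eq:expert}, since $\beta_m(\delta_y)=y$ and only finitely many $n$ occur. If $M=1$, then $\hat C_1=0$, so no restriction on the weights is needed.
\end{proof}

\subsection{Supporting Results and Proofs}\label{s:compare}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
In Section~\ref{s:proofpolish}, let $(v_i)$ instead be a Euclidean $\tau$-net of $\hphi(K)$, where $\tau=\rho/b$. Put $\hat f_i(v)=(|v|^2-|v-v_i|^2)/\tau^2$, which is affine in $v$. If $v\in\hphi(K)$ and $[P\hat f(v)]_i>0$, then \eqref{eq:margin} gives $|v-v_i|^2\le2\tau^2$. Hence $\|v-v_i\|\le4\rho$, and the proof ends as before.
\end{proof}

\paragraph{The Probability Bounds of \cite{KLLHD}.}
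For \cite[Theorem 3.7]{KLLHD}, take $M=1$ and $\eps_A=\eps_E=\eps_Q=\eps/3$. Choose $N^\star$ so that the first $N^\star$ parts have mass at least $1-\eps$, and put $\hat t=\beta_1\circ\hat T$.

In \cite[Theorem 3.11]{KLLHD} one is also given a confidence level $\delta\in(0,1]$, a tail bound $\mu(\bigcup_{k>n}\X_k)\le C_\mu n^{-\alpha}$, and exponents $\alpha_n>0$. (The exponents are called $r$ and $r_n$ there.) Choose $N^\star$ with $C_\mu(N^\star)^{-\alpha}\le\delta/3$. If $J<\infty$, take $N^\star=J$ and omit this term, as is done there. For any $\eps_\star>0$, Theorem~\ref{thm:structured} with $\gamma=\sum_{n\le N^\star}\mu(\X_n)\eps_\star^{\alpha_n}$ gives
\[
\mu(G)\ge1-C_\mu(N^\star)^{-\alpha}-\sum_{n\le N^\star}\mu(\X_n)\,\eps_\star^{\alpha_n}.
\]
The right side exceeds $1-\delta$ for all small $\eps_\star$. This is the bound of \cite{KLLHD} without its additional loss for the mass near the boundaries of the sets $\Y_m$.

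\paragraph{The Parameter Bounds of \cite{KLLHD}.}
No entry of Table~\ref{tab} depends on $\gamma$ or $\delta$. We compare the entries with \cite[Table 3]{KLLHD}. Write $\rho_A=\Omega_n^{-1}(\eps_A/(9\kappa))$ and $\rho_E=\Omega_n^{-1}(\eps_E/(9\kappa))$; both are at most $\rho_n$.
\begin{itemize}
\item We have $d_n\le\min\{R_n(\rho_A),R_n(\rho_E)\}$, which gives both rows for the encoding dimension.
\item Let $A=\hphi_n(K_n)$ have doubling constant $C_A$. If $\rho_A\ge\operatorname{diam}A$, then $N_n=1$. Otherwise repeated halving gives $\ln N_n\le\ln(C_A)\lceil\log_2(2\operatorname{diam}(A)/\rho_A)\rceil$. This is the bound for the number of points.\footnote{One of these two rows is printed with $\eps_Q$ in place of $\eps_A$, and with constants that may depend on $\eps_A$. The estimate from which it is derived, \cite[Lemma 5.7]{KLLHD}, has $\eps_A$. Our $N_n$ does not depend on $\eps_Q$.}
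\item The rows for $c$ use a modulus $C\,\Omega_n$, where $C$ may depend on $\eps_A$, and an accuracy of order $\eps_A/\sqrt{N_n}$. We need only accuracy $1$. Our modulus has the required form, since $b_n=1$ for a suitably scaled basis, $1/a\le9\kappa/\eps_A$, and $k\le\Cov(\varphi_n(K_n),\rho_A/C_T)$. The proof of Lemma~\ref{lem} is unchanged if $b\sqrt N$ is replaced by an upper bound.
\item The quantization dimension there is $\mathscr Q_{f(K_n)}(\eps_Q)$, which is ours when $\kappa=1$. For a general mixing function that value is incompatible with the other rows, as the next example shows.
\end{itemize}

\begin{example}[The Quantization Error Must Be Rescaled]\label{ex:kappa}
Take $J=M=1$, $\X=[0,1]$ with Lebesgue measure, $\hphi(x)=\varphi(x)=x$, $\Y=\R^2$ and $f(x)=(x,0)$. Let $\F_{d,N,c}$ consist of the $c$-Lipschitz maps. Let $Q_1:\R\to\Y$ have image $\{(0,0),(1,0)\}$, and let $Q_q$ be the identity of $\R^2$ for $q\ge2$. The map
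\[
\eta(w,\mathbf y)=\bar y+\Big(0,\ 10\sum_jw_j|y_j-\bar y|\Big),\qquad\bar y=\sum_jw_jy_j,
\]
satisfies \eqref{eq:mix} with $C_\eta=21$ and $p=1$. Choose $\eps_Q=3/5$ and $\eps_A=\eps_E=1/30$, so that the total error is $2/3$ and $\mathscr Q_{f(K)}(\eps_Q)=1$.

A model with quantization dimension $1$ outputs $(t,20t(1-t))$, where $t=t(x)$ is the total weight on $(1,0)$. The function $t$ is $c\sqrt N$-Lipschitz. Wherever the error is below $2/3$, we have $t\notin[0.04,0.96]$; moreover $t<0.04$ if $x<1/4$, and $t>0.96$ if $x>3/4$. Suppose that this happens on a set of measure at least $1-\delta$, with $\delta<1/4$. Then $t$ must cross $[0.04,0.96]$ outside that set, so $\delta\ge0.92/(c\sqrt N)$. Hence $c$ and $N$ cannot both be bounded independently of $\delta$.
\end{example}

\end{document}
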